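\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rep}{y^{\mathrm{rep}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{bound}{Bound}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf When Can an Estimate Be Confidently Beaten?\\ The c-value and Posterior Model Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The c-value of Trippe, Deshpande and Broderick measures frequentist confidence that a new estimate has smaller loss than a default on the observed dataset.
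Existing theory ensures that a large c-value is seldom misleading, but does not say when a large one can be attained.

We answer this question for a Gaussian mean when the default is the posterior mean under a log-concave, possibly improper, prior.
This class includes the maximum likelihood estimate and Gaussian process smoothers.
We show that such a default can be confidently beaten if and only if its model fails a posterior check.
In one direction, a transport map converts any check into a new estimate with a finite-sample c-value that is valid for every parameter.
In the other, every c-value for every alternative estimate yields a check.
Under an arbitrary prior and in any dimension, the largest attainable expectation of $-\log(1-c)$ lies between $\I/2$ and $(\sqrt{\I}+2)^2$, where $\I$ is an explicit relative entropy.
For the maximum likelihood estimate, $\I$ is the entropy that the data gain when the noise variance is doubled, and under Gaussian priors we find the exact leading constant.
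Neither a large Bayes factor nor a large reduction in loss guarantees that an improvement can be confirmed.
\end{abstract}

\noindent{\it Keywords:} Decision Theory, Normal Means, Posterior Predictive Checks, E-values, Measure Transport

\section{Introduction}\label{sec:intro}

An analyst who distrusts a familiar estimate can ask two questions.
The first is whether the model behind the estimate fits the data.
The second is whether some other estimate is closer to the truth.
The first question is routinely addressed with posterior predictive checks \citep{rubin,gms}.
The second is often the one that matters, and it looks much harder.
It concerns an unknown parameter, and a failed check does not come with a replacement estimate.

\citet{tdb} introduced the c-value to address the second question.
Whatever the parameter, it is unlikely that the c-value is large while the alternative estimate fails to improve on the default.
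They constructed c-values with exact validity for certain linear shrinkage estimates, approximate validity for affine estimates, and asymptotic validity for two nonlinear estimates.
They also required that the c-value be able to detect real improvements, and supported this requirement with simulations and case studies.
They left open when a powerful c-value exists, how power depends on dimension, and how to construct c-values without a new calculation for each pair of estimates.

In this work we show that, for a Gaussian mean and a broad class of defaults, the two questions above are equivalent.
\begin{enumerate}
\item From any posterior check we construct an alternative estimate whose c-value is large whenever the check fails decisively.
\item From any alternative estimate with a valid c-value we construct a posterior check that fails whenever the c-value is close to one.
\end{enumerate}
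Both statements hold dataset by dataset, with constants that do not depend on the dimension.
Neither requires any prior to be correct, and neither places smoothness conditions on the check or the alternative.
The equivalence lets us determine the largest c-value that any method can deliver.
We preview three consequences.

\paragraph{Turning residual diagnostics into estimates.}
Suppose that the noise has unit variance, and that an arbitrary learning algorithm predicts the residuals from a posterior draw one at a time.
If its predictions lower the residual sum of squares by $18$ on average over draws, then adding one third of the average prediction to the default gives an estimate with c-value above $0.95$.

\paragraph{The role of dimension.}
Against the maximum likelihood estimate (MLE) of $N$ means, the largest possible expectation of $-\log(1-c)$ at any given parameter is $(0.2902\ldots)N+O(\sqrt N)$.
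If the means are normally dispersed with variance $\tau^2$, the relevant dimension is $N/(1+\tau^2)$.

\paragraph{Improvements that cannot be confirmed.}
A Bayesian with the correct prior can beat the default with probability tending to one, by a margin tending to infinity, while no valid c-value for any estimate exceeds $0.95$ on more than about $14\%$ of datasets.

\subsection{Organization of the article and contributions}
Section~\ref{sec:main} states the equivalence, characterizes the best attainable c-value, and reviews related work.
Section~\ref{sec:special} illustrates our strategy for the MLE and Gaussian priors, where it gives the exact leading constant.
Section~\ref{sec:construction} gives the general construction.
Section~\ref{sec:extend} studies how large an improvement can be certified, and shows that the equivalence can fail for a logistic likelihood.
Section~\ref{sec:applications} works through examples, and Section~\ref{sec:discussion} discusses limitations.
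Proofs are in the Appendix.

\section{Characterizing when a c-value can be large}\label{sec:main}

We observe $y\sim\Nor(\theta,I_N)$ and write $\phi$ and $\Phi$ for the standard normal density and distribution function.
Following \citet{tdb}, the \emph{win} of an alternative estimate $\theta^*(y)$ over a default $\hat\theta(y)$ is
\[
W(\theta,y):=\|\hat\theta(y)-\theta\|^2-\|\theta^*(y)-\theta\|^2 .
\]
We call a pair $(\theta^*,b)$ a \emph{procedure} if
\begin{equation}\label{eq:valid}
\pr_\theta\left[W(\theta,y)\ge b(y,\alpha)\right]\ge\alpha\qquad\text{for all }\theta\in\R^N,\ \alpha\in[0,1].
\end{equation}
Its c-value is $c(y):=\inf\{\alpha\in[0,1]: b(y,\alpha)\le0\}$, with $\inf\emptyset=1$.
All functions, including $c$, are assumed measurable.
We work with the \emph{evidence}
\[
\Lambda(y):=-\log(1-c(y)),
\]
so that a c-value of $0.95$ corresponds to evidence of about $3$.
Since $c(y)>\alpha$ implies $b(y,\alpha)>0$, every procedure satisfies the guarantee of \citet{tdb}:
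\begin{equation}\label{eq:guarantee}
\pr_\theta\left[W(\theta,y)\le0\text{ and }\Lambda(y)>u\right]\le e^{-u}\qquad\text{for all }\theta\text{ and }u\ge0.
\end{equation}

\paragraph{The default.}
Let $\pi_0$ be a nonzero measure that has a log-concave density on an affine subspace of $\R^N$.
It need not have finite mass.
Put $m_0(y):=\int\phi(y-\theta)\pi_0(d\theta)$, which is always finite, and let $\vartheta$ denote a draw from the posterior $\phi(y-\theta)\pi_0(d\theta)/m_0(y)$.
Our default is
\[
\hat\theta(y):=\E[\vartheta\mid y].
\]
Lebesgue measure gives the MLE, and Lebesgue measure on a subspace gives least squares.
Gaussian priors give ridge estimates, Gaussian process smoothers and hierarchical estimates with fixed variance components.
Laplace priors and uniform priors on convex sets give nonlinear defaults.
We never assume that $\theta$ was drawn from $\pi_0$.

\paragraph{Posterior checks.}
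A \emph{check} is a function $R(\theta,y)>0$ with $\E_\theta[R(\theta,y)]\le1$ for all $\theta$.
In other words, $R(\theta,y)$ is an e-value for the hypothesis that the residual $y-\theta$ is pure noise.
We apply it at a posterior draw and define the \emph{discrepancy}
\[
D(y):=\E[\log R(\vartheta,y)\mid y],
\]
with $D(y)=-\infty$ if the negative part of $\log R$ is not integrable.
A large discrepancy means that the default model fails the check.

Our first main result says that evidence and discrepancy can be converted into one another.

\begin{theorem}\label{thm:equiv}
The following statements hold in every dimension.
\begin{enumerate}
\item[(a)] For every check and every $\eta>0$, there is a procedure such that, for almost every $y$,
\[
\Lambda(y)=\frac{\max\{D(y),0\}}{2+\eta}.
\]
\item[(b)] For every procedure, there is a check such that $D(y)\ge\Lambda(y)/3-3$ for almost every $y$.
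\end{enumerate}
\end{theorem}

Part (a) is the substantial direction.
The discrepancy is computed under the default model, which may be badly wrong, and yet the resulting c-value is valid at every $\theta$.
Bound~\ref{bound:general} gives the procedure explicitly, together with a lower bound on the size of the win.

Part (a) applies to ordinary posterior predictive checks.
For any statistic $S$, let $p(\theta,y):=\pr_\theta[S(\theta,\rep)\ge S(\theta,y)]$, where the probability is over a replicate $\rep\sim\Nor(\theta,I_N)$.
The posterior predictive \emph{p}-value is $\bar p(y):=\E[p(\vartheta,y)\mid y]$.
For $\kappa\in(0,1)$, the function $R=\kappa p^{\kappa-1}$, set to $1$ on the null set where $p=0$, is a check.
Jensen's inequality and part (a) give an estimate with
\begin{equation}\label{eq:ppp}
1-c(y)\le\left(\bar p(y)^{1-\kappa}/\kappa\right)^{1/(2+\eta)} .
\end{equation}
Thus a small \emph{p}-value $\bar p$ can be exchanged for a c-value of roughly $1-\sqrt{\bar p}$.

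\paragraph{The best attainable c-value.}
To measure power, let $\pi$ be any probability distribution for $\theta$, possibly a point mass, and let $m$ be the resulting density of $y$.
Define
\[
\Ev(\pi):=\sup\ \E_\pi[\Lambda(y)],
\]
where the supremum is over all procedures.
A procedure may be tailored to $\pi$, but it must satisfy \eqref{eq:valid} at every $\theta$.

Let $Q$ be the law of $(\vartheta,y)$ when $y\sim m$ and $\vartheta$ is drawn from the default posterior.
Let $Q_0$ have the same marginal for $\vartheta$, but with $y\mid\vartheta\sim\Nor(\vartheta,I_N)$.
Then $Q$ describes the observed data and $Q_0$ the replicated data of a posterior check.
Put
\[
\I(\pi):=\KL(Q\,\|\,Q_0).
\]

\begin{theorem}\label{thm:info}
For every $N$, every log-concave $\pi_0$ and every $\pi$,
\[
\tfrac12\,\I(\pi)\ \le\ \Ev(\pi)\ \le\ \left(\sqrt{\I(\pi)}+2\right)^2 .
\]
\end{theorem}

The quantity $\I$ has simple descriptions.
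Write $f:=m/m_0$ for the Bayes factor and $r(\theta):=\E_\theta[f(y)]$.
Under $Q$ the draw $\vartheta$ has law $\pi_1(d\theta)=r(\theta)\pi_0(d\theta)$, so
\begin{equation}\label{eq:ratio}
\frac{dQ}{dQ_0}(\vartheta,y)=\frac{f(y)}{r(\vartheta)} .
\end{equation}
If $\pi_0$ is a probability measure, the chain rule gives
\begin{equation}\label{eq:chain}
\KL(m\,\|\,m_0)=\I(\pi)+\KL(\pi_1\,\|\,\pi_0).
\end{equation}
The expected log Bayes factor therefore has two parts, and only the first can be turned into confidence in a better estimate.
If the default is the MLE and $\pi$ has a finite second moment, then $m_0=1$, $r=m*\phi$, and
\begin{equation}\label{eq:entropy}
\I(\pi)=\mathsf H(y+Z)-\mathsf H(y).
\end{equation}
Here $\mathsf H$ is differential entropy and $Z\sim\Nor(0,I_N)$ is independent of $y$.

The characterization also holds uniformly over sets of parameters.

\begin{corollary}\label{cor:sets}
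Let $\Theta\subset\R^N$ be nonempty and compact, and let $\I(\Theta)$ be the infimum of $\I(\pi)$ over distributions on $\Theta$.
Then, with the supremum taken over procedures,
\[
\tfrac12\,\I(\Theta)\ \le\ \sup\ \inf_{\theta\in\Theta}\E_\theta[\Lambda(y)]\ \le\ \left(\sqrt{\I(\Theta)}+2\right)^2 .
\]
\end{corollary}

Finally, we give an exact criterion for the existence of a consistent c-value.

\begin{theorem}\label{thm:consistent}
Consider a sequence of problems in which $N$, $\pi_0$ and $\pi$ may all vary, and let $y\sim m$.
There are procedures with $c(y)\to1$ in probability if and only if the posterior predictive p-value of the statistic $f(y)$ tends to $0$ in probability.
\end{theorem}

\citet{tdb} suggested that a parametric bootstrap might provide general c-values.
Theorem~\ref{thm:consistent} identifies a bootstrap that decides whether any c-value can succeed.
One draws the parameter from the default posterior, simulates a dataset, and compares its Bayes factor with the observed one.

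\begin{remark}[Correlated noise]
The results of this section extend to any known positive definite noise covariance and any positive definite quadratic loss.
After whitening, the loss is $(\hat\theta-\theta)^\top M(\hat\theta-\theta)$ for some $M\succ0$.
Replace the step $a=\theta^*-\hat\theta$ by $\lambda_{\min}(M)M^{-1}a$.
The new win is at least $\lambda_{\min}(M)W$, so multiplying $b$ by $\lambda_{\min}(M)$ preserves validity and leaves $c$ unchanged.
The converse results use only that $\{\theta:W\le0\}$ contains a closed half-space through $\hat\theta$.
\end{remark}

\subsection{Related work}\label{sec:related}

\paragraph{Inference on realized loss.}
The framework and the questions come from \citet{tdb}.
There is an older literature on estimating the loss of a given estimator \citep{johnstone,fw}.
\citet{bz} compute the mean squared error of Stein's unbiased risk estimate as an estimate of realized loss, for weakly differentiable estimators, and derive confidence regions from it.
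These works start from given estimators.
We optimize over all alternatives and all valid bounds, and prove a matching converse.

\paragraph{Admissibility.}
\citet{brown} related admissibility of a Gaussian Bayes rule to recurrence of a diffusion.
\citet{stein} obtained improvements on the MLE from superharmonic functions.
\citet{eaton} showed that recurrence of a Markov chain that alternates between likelihood and posterior draws implies a form of admissibility.
Our results are a counterpart of this theory for realized loss, in which a single step of that alternation governs the answer.

\paragraph{Model checking and e-values.}
Checks at a posterior draw are developed by \citet{gms}, \citet{johnson}, \citet{gosselin} and \citet{cm}.
That literature studies calibration and the detection of misfit.
We are not aware of an earlier result that converts an arbitrary check into an estimate with a guarantee at every parameter.
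We borrow the conversion of \emph{p}-values to e-values \citep[see][]{vw} and the use of expected log evidence as a measure of power \citep{ghk}.

\paragraph{Transport and convexity.}
Our construction uses the triangular map of \citet{rosenblatt} and \citet{knothe}, with the interpolation of \citet{mccann}.
The calculation resembles transport proofs of Gaussian inequalities \citep{talagrand}, and the resulting inequality is related to property $(\tau)$ of \citet{maurey}.
Exponential inequalities from a Gaussian change of variables are classical \citep{uz}.
Our converse starts from the theorem of \citet{grunbaum} in its log-concave form, which \citet{cn} used to show that the mean voter's position cannot be defeated by a majority larger than $1-1/e$.

\section{Special case: the best c-value against the MLE}\label{sec:special}

We first illustrate the strategy in a case where every step is explicit.

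\subsection{Notation and estimates}
Let $\hat\theta(y)=y$ and let $\pi$ be Gaussian with covariance $C\succeq0$.
After a translation and a rotation, we may assume that $\pi$ has mean zero and that $(I_N+C)^{-1}$ is diagonal, with entries $\beta_n\in(0,1]$.
The posterior mean under $\pi$ shrinks $y_n$ by the fraction $\beta_n$.
Let $\lambda_n>0$ solve $\lambda_n(1+\lambda_n)=\beta_n$, and put $g(y):=(\lambda_1y_1,\dots,\lambda_Ny_N)^\top$.

\subsection{Construction of the lower bound}
The change of variables $y\mapsto y+g(y)$ shows that, for every $\theta$,
\begin{equation}\label{eq:linear}
\E_\theta\left[\frac{\phi(y+g-\theta)}{\phi(y-\theta)}\prod_{n}(1+\lambda_n)\right]=1 .
\end{equation}
The likelihood ratio depends on $\theta$ only through $g^\top(y-\theta)$.
So does the win of $y-\eta g$, which is $W=2\eta g^\top(y-\theta)-\eta^2\|g\|^2$.
The logarithm of the variable in \eqref{eq:linear} is therefore
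\[
\sum_n\log(1+\lambda_n)-\frac{1+\eta}{2}\|g\|^2-\frac{W}{2\eta},
\]
and Markov's inequality shows that the following bound satisfies \eqref{eq:valid}.

\begin{bound}[Normal means: linear shrinkage vs.\ MLE]\label{bound:linear}
For $\eta>0$, take $\theta^*(y)=y-\eta g(y)$ and
\[
b(y,\alpha):=2\eta\Big\{\sum_n\log(1+\lambda_n)-\frac{1+\eta}{2}\|g(y)\|^2+\log(1-\alpha)\Big\}.
\]
\end{bound}

As $\eta\to0$, this bound has the largest expected evidence of all procedures, to leading order.

\begin{theorem}\label{thm:gauss}
In this setting,
\[
V\le\Ev(\pi)\le(\sqrt V+2)^2,\qquad\text{where}\quad V:=\sum_n\Big\{\log(1+\lambda_n)-\frac{\lambda_n}{2(1+\lambda_n)}\Big\}.
\]
Moreover, $0.29\sum_n\beta_n\le V\le\frac12\sum_n\beta_n$.
\end{theorem}

\subsection{Dependence on dimension}
\citet{tdb} suspected that c-values lack power in low dimensions.
Theorem~\ref{thm:gauss} shows that this limitation is intrinsic, and that the relevant dimension is the total shrinkage $\sum_n\beta_n$.
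For $C=\tau^2I_N$ this equals $N/(1+\tau^2)$.

When $\pi$ is a point mass, each $1+\lambda_n$ equals the golden ratio $\gamma=(1+\sqrt5)/2$.
Hence, at every $\theta$,
\[
\sup\ \E_\theta[\Lambda(y)]=\Big(\log\gamma-\frac1{2\gamma^2}\Big)N+O(\sqrt N)=(0.2902\ldots)N+O(\sqrt N).
\]
Here $\I=(N/2)\log2$ by \eqref{eq:entropy}.
So the factor $1/2$ in Theorem~\ref{thm:info} cannot be raised to $0.84$.
On the other hand, $V/\I\to1$ as $\max_n\beta_n\to0$, so the leading constant of the upper bound in that theorem is sharp.

\section{Converting a posterior check into an estimate}\label{sec:construction}

In Section~\ref{sec:special} a change of variables supplied both the new estimate and its guarantee.
In general, the check tells us which change of variables to use.

Given a check $R$, let $q_\theta(y)\propto R(\theta,y)\phi(y-\theta)$ be the probability density that it favors over $\Nor(\theta,I_N)$.
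Let $F_n(\cdot\mid y_{<n},\theta)$ be the conditional distribution function of $y_n$ given $y_{<n}=(y_1,\dots,y_{n-1})$ under $q_\theta$.
We form two vectors of residuals,
\[
z_n:=y_n-\vartheta_n\qquad\text{and}\qquad\tilde z_n:=\Phi^{-1}\big(F_n(y_n\mid y_{<n},\vartheta)\big).
\]
The first is standard normal if the default model is right, and the second is standard normal if $q_\vartheta$ is right.
Their difference is the part of the residual that the check regards as structure.
We add a fraction of it to the default.

\begin{bound}[Log-concave default: arbitrary check]\label{bound:general}
For $\eta>0$, take
\begin{align*}
\theta^*(y)&:=\hat\theta(y)+\frac{\eta}{2+\eta}\,\E[z-\tilde z\mid y],\\
b(y,\alpha)&:=2\eta\Big\{\frac{D(y)}{2+\eta}+\log(1-\alpha)\Big\}.
\end{align*}
Where $D(y)=-\infty$, take $\theta^*(y)=\hat\theta(y)$.
\end{bound}

We prove validity in a slightly more general form, which we use again in Section~\ref{sec:size}.
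Suppose that, given $y$, we draw an auxiliary variable $x$ from a positive density $k(x\mid y)$ with respect to a $\sigma$-finite measure.
This density does not involve $\theta$.
Let $\nu_x(y)\propto m_0(y)k(x\mid y)$ be the density of $y$ given $x$ under the default model.
Let $q_x$ be any jointly measurable family of positive probability densities on $\R^N$.
Let $T_x$ be the increasing triangular map that carries $q_x$ to $\nu_x$, defined in \eqref{eq:KR} below.

\begin{lemma}\label{lem:transport}
Suppose that $\nu_x(y)\exp\{\|y\|^2/(2t)\}$ is log-concave in $y$ for every $x$, where $t>0$.
Fix $\eta>0$ and put $s:=1/(1+t+t\eta)$.
Define
\[
D(y):=\E\Big[\log\frac{q_x(y)}{\nu_x(y)}\,\Big|\,y\Big],\qquad \theta^*(y):=\hat\theta(y)+\eta s\,\E[y-T_x(y)\mid y],
\]
with $\theta^*=\hat\theta$ where $D=-\infty$.
Then $\theta^*$ is well defined almost everywhere, and
\begin{equation}\label{eq:key}
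\E_\theta\exp\Big\{sD(y)-\frac{W(\theta,y)}{2\eta}\Big\}\le1\qquad\text{for every }\theta.
\end{equation}
Consequently $b(y,\alpha)=2\eta\{sD(y)+\log(1-\alpha)\}$ satisfies \eqref{eq:valid}.
\end{lemma}

Bound~\ref{bound:general} is the case $x=\vartheta$ and $t=1$.
The proof moves the data a fraction $s$ of the way from $y$ to $T_x(y)$.
By convexity, this partial move retains a fraction $s$ of the log e-value and also gains a quadratic term.
Because $m_0$ is log-concave, that term pays for replacing the default model by the unknown true likelihood.
What remains is linear in $\theta$ and is proportional to the win.

\begin{remark}[Computation]
If $q_\theta$ is specified through its one-dimensional conditionals, each posterior draw requires $N$ evaluations of univariate distribution functions.
Both posterior expectations in Bound~\ref{bound:general} may be replaced by averages over the same finite set of exact posterior draws.
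The bound then remains exactly valid, even with one draw, by \eqref{eq:onedraw} and Jensen's inequality.
\end{remark}

\begin{remark}[Stein's phenomenon]
If $D>0$ almost everywhere, \eqref{eq:key} and Jensen's inequality give $\E_\theta W>0$ for all $\theta$.
Take the MLE, $N\ge3$, and $R(\theta,y)=\|y\|^{2-N}/\E_\theta\|y\|^{2-N}$.
Superharmonicity and Jensen's inequality give
$D(y)\ge\log\big(\|y\|^{2-N}/\E_Z\|y+\sqrt2Z\|^{2-N}\big)>0$.
So Lemma~\ref{lem:transport} contains the inadmissibility of the MLE.
\end{remark}

\section{Extending the reach of the characterization}\label{sec:extend}

\subsection{The size of the certified win}\label{sec:size}
The c-value concerns only the sign of the win.
We now ask how large the lower bound $b$ can be.
Let the default be the MLE, let $\pi$ have a finite second moment, and define
\[
\I_t:=\mathsf H(y+\sqrt t\,Z)-\mathsf H(y).
\]
Our bounds have the form $b(y,\alpha)=b_0(y)+w\log(1-\alpha)$, in which each unit of evidence costs $w$ units of loss.
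Let $\Gamma(w)$ be the supremum of $\E_\pi[b_0(y)]$ over all procedures whose bound has this form.

\begin{theorem}\label{thm:size}
For every such $\pi$ and every $w\ge2$,
\[
\tfrac12\,w\,\I_{1/w}\ \le\ \Gamma(w)\ \le\ 4w\,\I_{1/w}+2w .
\]
Moreover, fix $\alpha\in(0,1)$ and put $L:=-\log(1-\alpha)$.
For every $t>0$ with $\I_t>(1+t)L$, there is a procedure with
\begin{equation}\label{eq:size}
\E_\pi[b(y,\alpha)]=\frac2t\Big(\sqrt{\I_t}-\sqrt{(1+t)L}\Big)^2 .
\end{equation}
\end{theorem}

To interpret this result, let $m^{(u)}$ be the density of $y+\sqrt uZ$ and let $J_u:=\int\|\nabla\log m^{(u)}\|^2m^{(u)}$.
By Tweedie's formula, $J_0$ is the amount by which the posterior mean under $\pi$ improves on the Bayes risk of the MLE.
The standard heat flow identities \citep[see][]{villani} are
\begin{equation}\label{eq:debruijn}
\I_t=\frac12\int_0^tJ_u\,du,\qquad \frac{dJ_u}{du}=-\int\|\nabla^2\log m^{(u)}\|_F^2\,m^{(u)} .
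\end{equation}
Thus the gain in risk is governed by the slope of $\I_t$ at zero, while the certified gain is governed by a chord.
By \eqref{eq:size}, nearly the whole Bayes gain can be certified if $J_t\approx J_0$ for some $t$ with $L/J_0\ll t\le1$.

This holds for every log-concave $\pi$ once $J_0\gg L$.
In that case $0\preceq-\nabla^2\log m^{(u)}\preceq I_N/(1+u)$, and this matrix has expected trace $J_u$.
So \eqref{eq:debruijn} gives $J_u\ge J_0/(1+u)$ and $\I_t\ge(J_0/2)\log(1+t)$.
Taking $t=(L/J_0)^{1/3}$ yields an expected bound of $J_0\{1-O((L/J_0)^{1/3})\}$, uniformly in the dimension.

\subsection{Logistic regression}
The proof of Theorem~\ref{thm:equiv}(b) applies to any model with log-concave posteriors.
Part (a) does depend on the Gaussian likelihood.
It fails already for logistic regression with an identity design.

\begin{prop}\label{prop:logistic}
Let $y_n\sim\mathrm{Bernoulli}(1/(1+e^{-\theta_n}))$ independently, and let the default be the posterior mean of $\theta$ under $\Nor(0,I_N)$.
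There is a fixed distribution on $\R$ such that, when the $\theta_n$ are drawn independently from it, both of the following hold.
The posterior predictive p-value of $\sum_ny_n$ tends to $0$ in probability as $N\to\infty$.
Every procedure has $\pr[c(y)>\alpha]\le e(1-\alpha)$ for all $N$ and $\alpha$.
\end{prop}

\section{Applications}\label{sec:applications}

\subsection{Turning residual diagnostics into estimates}
Order the observations in advance.
Let $\mu_n$ be any prediction of the residual $z_n$ made from $\vartheta$, fixed covariates and $z_1,\dots,z_{n-1}$.
It may come from a regression on omitted covariates, a spatial smoother or a neural network.
Then
\[
R=\exp\Big\{\sum_n\big(\mu_nz_n-\mu_n^2/2\big)\Big\}
\]
is a check, and $\tilde z=z-\mu$.
With $\eta=1$, Bound~\ref{bound:general} becomes
\[
\theta^*(y)=\hat\theta(y)+\tfrac13\E[\mu\mid y],\qquad
b(y,\alpha)=\tfrac13\E\big[\|z\|^2-\|z-\mu\|^2\mid y\big]+2\log(1-\alpha).
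\]
The c-value exceeds $0.95$ once the expected reduction in the residual sum of squares exceeds $6\log20$, which is just under $18$.
No derivative, stability property or degrees of freedom of the learner is needed.

\subsection{A large Bayes factor is not enough}
Let $\theta_\pi(y)$ be the posterior mean under $\pi$.
Its improvement in Bayes risk over the default is $J:=\E_\pi\|\theta_\pi-\hat\theta\|^2$.

\begin{prop}\label{prop:necessary}
We have $\I(\pi)\le J/2$.
Moreover, every procedure satisfies
\[
\pr_\pi[c(y)>\alpha]\le e\left(1-\alpha+\sqrt{\I(\pi)/2}\right).
\]
\end{prop}

Take $\pi=\Nor(0,(\sigma^2-1)I_N)$ and $\pi_0=\Nor(0,(2\sigma^2-1)I_N)$, with $\sigma^2/N\to\infty$.
The expected log Bayes factor is $(N/2)(\log2-1/2)$, so the data refute the default prior as $N$ grows.
But $J=N/(4\sigma^2)\to0$.
Hence no procedure has $c(y)>0.95$ with probability above $0.05e+o(1)\approx0.14$.

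\subsection{A large win is not enough}
In the last example there was little to gain.
The next shows that a real and growing gain can also be impossible to confirm.

\begin{prop}\label{prop:hidden}
Let $\pi_0=\Nor(0,I_N)$, so that $\hat\theta(y)=y/2$.
Under $\pi$, let the $\theta_n$ be independent with density $\phi(\theta)(1+\sin\omega\theta)$, where $\omega$ is the larger root of $N\omega e^{-\omega^2/2}=1$.
As $N\to\infty$, we have $J\sim\sqrt{2\log N}/8$, and the win of $\theta_\pi$ satisfies $W/J\to1$ in probability.
Nevertheless $\I(\pi)\to0$, so every procedure has $\pr_\pi[c(y)>\alpha]\le e(1-\alpha)+o(1)$.
\end{prop}

\citet{tdb} cautioned that some improvements might escape every valid bound.
Proposition~\ref{prop:hidden} shows that this happens in the normal means problem, for a correctly specified Bayes estimate.

\section{Discussion}\label{sec:discussion}

For a Gaussian mean and a log-concave default, confidence in a better estimate and failure of a posterior check are the same thing, up to constants.
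This determines the best attainable c-value.
It also gives posterior predictive checks a decision-theoretic meaning that requires no belief in the prior.

The results have several limitations.
First, our procedure constructs its own alternative, so it does not supply a c-value for an arbitrary alternative chosen by the analyst.
Our upper bounds do apply to all such alternatives.
Second, the check must be chosen before seeing the data, and the triangular map may be expensive when the check is not given in sequential form.
Third, we assume a known noise covariance, and Proposition~\ref{prop:logistic} shows that some restriction on the likelihood is necessary.
Finally, we have only located the best lower constant in Theorem~\ref{thm:info} between $1/2$ and $0.84$.
Finding that constant, and identifying the other likelihoods for which the equivalence holds, remain open.

\appendix
\section{Appendix}

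We use the following standard facts.
\begin{enumerate}
\item[(F1)] The function $m_0$ is positive, smooth and log-concave \citep{prekopa}, and $\hat\theta(y)=y+\nabla\log m_0(y)$.
\item[(F2)] A log-concave probability distribution gives mass at least $1/e$ to every closed half-space containing its mean \citep{grunbaum,cn}.
\item[(F3)] Suppose that a probability density on an affine subspace has the form $\exp\{-\|\theta\|^2/2-U(\theta)\}$ with $U$ convex.
Then $\Var(h)\le\E\|\nabla h\|^2$ for every $h$ that is locally Lipschitz on the relative interior of the support, with the gradient taken along the subspace \citep{bl}.
This applies to the default posterior.
\item[(F4)] For probability measures $P$ and $P_0$, we have $\E_Ph\le\KL(P\|P_0)+\log\E_{P_0}e^h$ whenever the left side is defined.
The supremum of $\E_Ph-\log\E_{P_0}e^h$ over bounded $h$ equals $\KL(P\|P_0)$.
\end{enumerate}
Given a procedure, put $A:=\{(\theta,y):W(\theta,y)\le0\}$.
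This set contains every pair with $(\theta^*-\hat\theta)^\top(\theta-\hat\theta)\le0$.
So by (F2), whenever $\vartheta\mid y$ is log-concave with mean $\hat\theta(y)$,
\begin{equation}\label{eq:harm}
\pr[(\vartheta,y)\in A\mid y]\ge1/e .
\end{equation}
By \eqref{eq:guarantee}, $\Lambda\ind_A$ is stochastically smaller than a standard exponential variable under every $\theta$.
Hence
\begin{equation}\label{eq:mgf}
\E_\theta\exp\{\rho\Lambda\ind_A\}\le\frac1{1-\rho}\qquad(0<\rho<1).
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:transport}}
\begin{proof}
\emph{Step 1: the map.}
Fix $x$ and drop it from $q_x$, $\nu_x$ and $T_x$.
Let $F_n$ and $G_n$ be the conditional distribution functions of the $n$th coordinate given the earlier ones, under $q$ and $\nu$ respectively.
On the null set where a conditional density of $q$ is undefined, use the standard normal density.
Define recursively
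\begin{equation}\label{eq:KR}
T_n(y):=G_n^{-1}\big(F_n(y_n\mid y_{<n})\ \big|\ T_{<n}(y)\big).
\end{equation}
This is jointly measurable in $(x,y)$.
Each $F_n$ is an absolutely continuous increasing bijection onto $(0,1)$.
The conditional densities of $\nu$ are positive and log-concave, hence continuous, so $G_n^{-1}$ is continuously differentiable.
Therefore $y_n\mapsto T_n(y)$ is a locally absolutely continuous increasing bijection of $\R$, with derivative
$d_n=q(y_n\mid y_{<n})/\nu(T_n\mid T_{<n})$.
In particular, $\prod_nd_n=q(y)/\nu(T(y))$ almost everywhere.

Put
\[
g:=s(T(y)-y),\qquad y':=y+g,\qquad j(y):=\prod_n(1-s+sd_n).
\]
The coordinate $y_n'$ depends only on $y_1,\dots,y_n$, and is a locally absolutely continuous increasing bijection in $y_n$.
Substituting one variable at a time, from $y_N$ down to $y_1$, gives
\begin{equation}\label{eq:cov}
\int h(y')\,j(y)\,dy=\int h(y)\,dy\qquad\text{for all measurable }h\ge0.
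\end{equation}

\emph{Step 2: a pointwise inequality.}
Since $1-s+sd_n\ge d_n^s$, we have $j(y)\ge\{q(y)/\nu(T(y))\}^s$.
The assumption on $\nu$ gives
\[
\log\nu(y')\ge(1-s)\log\nu(y)+s\log\nu(T(y))+\frac{s(1-s)}{2t}\|T(y)-y\|^2 .
\]
Because $(1-s)/(st)=1+\eta$, the last term equals $(1+\eta)\|g\|^2/2$.
Combining the two inequalities,
\begin{equation}\label{eq:first}
j(y)\,\frac{\nu(y')}{\nu(y)}\ge\Big(\frac{q(y)}{\nu(y)}\Big)^s\exp\Big\{\frac{1+\eta}2\|g\|^2\Big\}.
\end{equation}
By (F1), $\log m_0(y')-\log m_0(y)\le g^\top(\hat\theta(y)-y)$.
Since $k(x\mid\cdot)$ is proportional to $\nu/m_0$, it follows that
\begin{align}
\frac{\phi(y'-\theta)k(x\mid y')}{\phi(y-\theta)k(x\mid y)}
&=\frac{\nu(y')}{\nu(y)}\,\frac{m_0(y)}{m_0(y')}\exp\Big\{g^\top(\theta-y)-\frac{\|g\|^2}2\Big\}\notag\\
&\ge\frac{\nu(y')}{\nu(y)}\exp\Big\{g^\top(\theta-\hat\theta(y))-\frac{\|g\|^2}2\Big\}.\label{eq:second}
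\end{align}
Let $a:=-\eta g$, and let $W_a:=2a^\top(\theta-\hat\theta(y))-\|a\|^2$ be the win of $\hat\theta(y)+a$.
Then $-W_a/(2\eta)=g^\top(\theta-\hat\theta(y))+\eta\|g\|^2/2$.
So \eqref{eq:first} and \eqref{eq:second} give
\[
\phi(y-\theta)k(x\mid y)\,e^X\le\phi(y'-\theta)k(x\mid y')\,j(y),
\qquad X:=s\log\frac{q_x(y)}{\nu_x(y)}-\frac{W_a}{2\eta}.
\]
Integrating over $y$ with \eqref{eq:cov}, and then over $x$, we obtain
\begin{equation}\label{eq:onedraw}
\E_\theta\,e^X\le1 .
\end{equation}

\emph{Step 3: averaging over $x$.}
Take $\theta=0$ in \eqref{eq:onedraw}.
Then $\E[e^X\mid y]<\infty$ for almost every $y$, and
\[
e^X\ge X\ge s\log\frac{q_x(y)}{\nu_x(y)}+\frac{\|a\|^2}{4\eta}-\frac{\|\hat\theta(y)\|^2}{\eta}.
\]
Hence, for almost every $y$ with $D(y)>-\infty$, both $\log(q_x/\nu_x)$ and $\|a\|^2$ are conditionally integrable.
In particular, $\theta^*=\hat\theta+\E[a\mid y]$ is well defined.

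Now let $\theta$ be arbitrary.
Since $W_a$ is concave in $a$, we have $\E[W_a\mid y]\le W(\theta,y)$.
Jensen's inequality gives
\[
\exp\{sD(y)-W(\theta,y)/(2\eta)\}\le\E[e^X\mid y],
\]
and this is trivial where $D=-\infty$.
Taking expectations proves \eqref{eq:key}.
The event $W<b(y,\alpha)$ is the event that the variable in \eqref{eq:key} exceeds $1/(1-\alpha)$.
Markov's inequality completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:equiv}}
\begin{proof}
(a) Apply Lemma~\ref{lem:transport} with $x=\vartheta$, whose density with respect to $\pi_0$ is $k(\vartheta\mid y)=\phi(y-\vartheta)/m_0(y)$.
Then $\nu_\vartheta$ is the density of $\Nor(\vartheta,I_N)$, so we may take $t=1$ and $s=1/(2+\eta)$.
Take $q_\vartheta\propto R(\vartheta,\cdot)\nu_\vartheta$.
Then $T_\vartheta(y)=\vartheta+\tilde z$, and the estimate of the lemma is that of Bound~\ref{bound:general}.
Since $\E_\theta R\le1$, we have $q_\vartheta/\nu_\vartheta\ge R$.
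So \eqref{eq:key} also holds with the discrepancy of $R$, whatever estimate is used where that discrepancy is $-\infty$.
Thus Bound~\ref{bound:general} satisfies \eqref{eq:valid}.
Solving $b(y,\alpha)\le0$ for $\alpha$ gives the stated evidence.

(b) By \eqref{eq:guarantee}, $A\cap\{\Lambda=\infty\}$ has probability zero under every $\theta$.
Integrating against $\pi_0$ and using \eqref{eq:harm} shows that $\Lambda<\infty$ almost everywhere.
Put $\rho=e/3$ and $R:=(1-\rho)\exp\{\rho\Lambda\ind_A\}$, with $R=1$ where $\Lambda=\infty$.
This is a check by \eqref{eq:mgf}.
By \eqref{eq:harm},
\[
D\ge\rho\Lambda/e+\log(1-\rho)\ge\Lambda/3-3. \qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:info}}
We isolate the upper bound, which we use again for Theorem~\ref{thm:gauss}.

\begin{lemma}\label{lem:converse}
Let $P$ be any law for $(\vartheta,y)$ under which $y\sim m$ and $\vartheta\mid y$ is log-concave with mean $\hat\theta(y)$.
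Let $P_0$ have the same marginal for $\vartheta$, with $y\mid\vartheta\sim\Nor(\vartheta,I_N)$.
Suppose that $\ell:=\log(dP/dP_0)$ exists and satisfies
\[
K:=\E_P\,\ell<\infty\qquad\text{and}\qquad\E_P\Var_P(\ell\mid y)\le2K.
\]
Then every procedure has $\E_\pi\Lambda\le(\sqrt K+2)^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:harm}, $p_A(y):=P(A\mid y)\ge1/e$.
Define $P_A$ by $dP_A/dP=\ind_A/p_A(y)$.
Under $P_A$, the data still have density $m$, and $A$ holds almost surely.
By the Cauchy--Schwarz inequality,
\[
\E_{P_A}[\ell\mid y]-\E_P[\ell\mid y]=\frac{\mathrm{Cov}_P(\ell,\ind_A\mid y)}{p_A(y)}\le\sqrt{(e-1)\Var_P(\ell\mid y)} .
\]
Therefore
\[
\KL(P_A\|P_0)=\E[-\log p_A(y)]+\E_{P_A}\ell\le1+K+\sqrt{2(e-1)K}\le(1+\sqrt K)^2 .
\]
Fix $M<\infty$ and let $v:=\E_\pi\min\{\Lambda,M\}$.
By (F4) and \eqref{eq:mgf},
\[
\rho v+\log(1-\rho)\le(1+\sqrt K)^2\qquad(0<\rho<1).
\]
If $v>1$, take $\rho=1-1/v$.
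The left side becomes $v-1-\log v$, which is at least $(\sqrt v-1)^2$ because $\log v\le2(\sqrt v-1)$.
Hence $\sqrt v\le\sqrt K+2$, and this is also true if $v\le1$.
Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Since $\int r\,d\pi_0=1$, the function $r$ is finite $\pi_0$-almost everywhere.
Define a check by $R(\theta,y)=f(y)/r(\theta)$ where $r(\theta)<\infty$, and $R=1$ elsewhere.
By \eqref{eq:ratio}, $\E_\pi D=\I(\pi)$.
Theorem~\ref{thm:equiv}(a) gives $\Ev(\pi)\ge\I(\pi)/(2+\eta)$, and we let $\eta\to0$.

For the upper bound, assume $\I(\pi)<\infty$.
We apply Lemma~\ref{lem:converse} with $P=Q$ and $\ell=\log f(y)-\log r(\vartheta)$, so it remains to check the variance condition.
The function $e^{\|\theta\|^2/2}r(\theta)$ is a Laplace transform.
The set where it is finite is convex and has full $\pi_0$-measure, so it contains the relative interior of the support of $\pi_0$.
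There $\log r$ is smooth along the affine hull of the support.
Its gradient at $\vartheta$ is the orthogonal projection of $\delta(\vartheta):=\E_Q[y-\vartheta\mid\vartheta]$ onto the directions of that hull.

Apply (F4) conditionally on $\vartheta$, with $h(y)=\delta(\vartheta)^\top(y-\vartheta)$.
This gives $\|\delta(\vartheta)\|^2/2\le\E_Q[\ell\mid\vartheta]$.
Hence, by (F3),
\[
\E_Q\Var_Q(\ell\mid y)=\E_Q\Var_Q(\log r(\vartheta)\mid y)\le\E_Q\|\delta(\vartheta)\|^2\le2\,\I(\pi). \qedhere
\]
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:sets}}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:info}, since $\inf_{\theta\in\Theta}\E_\theta\Lambda\le\E_\pi\Lambda$ for every $\pi$ on $\Theta$.

For the lower bound, let $\mathcal H$ be the set of bounded functions $h(\theta,y)$ such that $e^h$ is a check, and let $D_h$ be the corresponding discrepancy.
The set $\mathcal H$ is convex by H\"older's inequality.
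For any bounded $h$, the function $h-\log\E_\theta e^h$ belongs to $\mathcal H$.
By Jensen's inequality, its $Q$-expectation is at least $\E_Qh-\log\E_{Q_0}e^h$.
So (F4) gives $\sup_{h\in\mathcal H}\E_\pi D_h\ge\I(\pi)$.

The payoff $\E_\pi D_h$ is affine in each argument and weakly continuous in $\pi$, and the distributions on $\Theta$ form a compact convex set.
Under these conditions the minimax theorem of \citet{fan} allows the supremum over $h$ and the minimum over $\pi$ to be exchanged.
Hence $\sup_{h\in\mathcal H}\inf_{\theta\in\Theta}\E_\theta D_h\ge\I(\Theta)$.
Apply Theorem~\ref{thm:equiv}(a) and let $\eta\to0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:consistent}}
\begin{proof}
If $\bar p\to0$ in probability, then \eqref{eq:ppp} gives procedures with $c\to1$ in probability.

Conversely, suppose $c\to1$ in probability.
Choose $u\to\infty$ slowly enough that $\pr_\pi[\Lambda>2u]\to1$.
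Put $B:=A\cap\{\Lambda>2u\}$ and $\ell:=\log(dQ/dQ_0)$.
By \eqref{eq:guarantee}, $Q_0(B)\le e^{-2u}$, and so $Q(B\cap\{\ell\le u\})\le e^{-u}\to0$.
By \eqref{eq:harm}, $Q(B\mid y)\ge1/e$ with probability tending to one.
Hence $Q(\ell>u\mid y)\ge1/3$ with probability tending to one.
Markov's inequality gives $p(\vartheta,y)\le r(\vartheta)/f(y)=e^{-\ell}$.
Thus, with probability tending to one,
\begin{equation}\label{eq:third}
Q\big(p(\vartheta,y)\le e^{-u}\mid y\big)\ge1/3 .
\end{equation}

Fix such a $y$.
By \eqref{eq:third}, the complement of the set $\{f\ge f(y)\}$ is not null.
If the set itself is null, then $p(\cdot,y)=0$.
Otherwise $\zeta(\theta):=\Phi^{-1}(p(\theta,y))$ is finite.
The Neyman--Pearson lemma gives $p(\theta',y)\le\Phi(\zeta(\theta)+\|\theta'-\theta\|)$, so $\zeta$ is $1$-Lipschitz.
By (F3), $\Var(\zeta(\vartheta)\mid y)\le1$.
By Chebyshev's inequality, $\zeta(\vartheta)$ is within $2$ of its conditional mean with conditional probability at least $3/4$.
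Together with \eqref{eq:third}, this gives
\[
\E[\zeta(\vartheta)\mid y]\le\Phi^{-1}(e^{-u})+2\to-\infty .
\]
A second use of Chebyshev's inequality shows that $p(\vartheta,y)\to0$ in probability.
Since $0\le p\le1$, we have $\E\bar p=\E p\to0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Under $\pi$ the $y_n$ are independent with variances $1/\beta_n$, so $\E_\pi\|g\|^2=\sum_n\lambda_n/(1+\lambda_n)$.
Bound~\ref{bound:linear} therefore has expected evidence at least $V-\eta\,\E_\pi\|g\|^2/2$.
Letting $\eta\to0$ proves the lower bound.

For the upper bound, define $P$ by drawing $\vartheta_n\mid y\sim\Nor(y_n,1/(1+\lambda_n))$ independently.
Then $\Var(\vartheta_n)=1/\lambda_n$, and Gaussian conditioning gives $(1+\lambda_n)y_n\mid\vartheta\sim\Nor(\vartheta_n,1)$.
In the notation of Lemma~\ref{lem:converse},
\[
\ell=\sum_n\log(1+\lambda_n)-g^\top(y-\vartheta)-\|g\|^2/2 .
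\]
So $\E_P\ell=V$ and $\E_P\Var_P(\ell\mid y)=\sum_n\lambda_n/(1+\lambda_n)^2$.
The latter is at most $2V$, because $\log(1+\lambda)\ge\lambda/(1+\lambda)$.
Lemma~\ref{lem:converse} gives the upper bound.

Finally, the $n$th summand of $V$ divided by $\beta_n$ equals
\[
\max_{u\ge0}\Big\{\frac{\log(1+\beta_nu)}{\beta_n}-\frac{u^2}2\Big\}.
\]
This is at most $1/2$, is nonincreasing in $\beta_n$, and exceeds $0.29$ at $\beta_n=1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:size}}
\begin{proof}
\emph{Construction.}
Apply Lemma~\ref{lem:transport} with $x=y+\sqrt tZ$.
Since $m_0=1$, the density $\nu_x$ is that of $\Nor(x,tI_N)$.
Take $q_x(y)=\nu_x(y)m(y)/m^{(t)}(x)$, so that $\E_\pi D=\I_t$.
The resulting procedure has $w=2\eta$ and
\[
\E_\pi b_0=\frac{2\eta\,\I_t}{1+t+t\eta}.
\]
For $t=1/w$ and $w\ge2$ the denominator is at most $2$, which proves the lower bound on $\Gamma(w)$.
For \eqref{eq:size}, choose $\eta>0$ so that $1+t+t\eta=\sqrt{(1+t)\I_t/L}$, and evaluate $\E_\pi b_0-2\eta L$.

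\emph{Converse.}
Put $t=1/w$.
We define two laws for $(\xi,x,y,\vartheta)$.
Under $P_0$, draw in turn
\[
\xi\sim\pi,\qquad x\sim\Nor(\xi,(1+t)I_N),\qquad y\sim\Nor(x,tI_N).
\]
Under $P$, draw $y\sim m$, then $x\sim\Nor(y,tI_N)$, and then $\xi$ from its $P_0$-conditional law given $x$.
Under both laws, finish by drawing
\[
\vartheta\sim\Nor\Big(\frac{\xi+2ty}{1+2t},\ \frac{2t}{1+2t}I_N\Big).
\]
Then $dP/dP_0=m(y)/m^{(t)}(x)$, so $\KL(P\|P_0)=\I_t$.

Under $P_0$, the vectors $\xi$, $\vartheta-\xi$ and $y-\vartheta$ are independent, and $y-\vartheta\sim\Nor(0,I_N)$.
Write $W=W(\vartheta,y)$.
By \eqref{eq:valid}, $(b_0-W)_+/w$ is stochastically smaller than a standard exponential variable under $P_0$.
Hence $\E_{P_0}\exp\{(b_0-W)_+/(2w)\}\le2$, and (F4) gives
\[
\E_P(b_0-W)_+\le2w(\I_t+\log2).
\]
Under $P$, Tweedie's formula gives $\E[\xi\mid x,y]=x+(1+t)\nabla\log m^{(t)}(x)$.
Since $\E_P[x\mid y]=y$,
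\[
\E_P[\vartheta-y\mid y]=\frac{1+t}{1+2t}\,\E_P[\nabla\log m^{(t)}(x)\mid y].
\]
The expected squared norm of this vector is at most $J_t$.
Completing the square shows that $\E_P[W\mid y]\le\|\E_P[\vartheta-y\mid y]\|^2$.
Since $b_0(y)\le\E_P[(b_0-W)_+\mid y]+\E_P[W\mid y]$, we conclude that
\[
\E_\pi b_0\le2w(\I_t+\log2)+J_t .
\]
By \eqref{eq:debruijn}, $J_u$ is nonincreasing, so $J_t\le2\I_t/t=2w\I_t$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:logistic}}
\begin{proof}
Write $\sigma(\theta)=1/(1+e^{-\theta})$.
By symmetry, the default estimates $\theta_n$ by some number $u$ if $y_n=1$ and by $-u$ if $y_n=0$.
The four analytic functions
\[
1,\qquad\sigma(\theta),\qquad(\theta-u)\sigma(\theta),\qquad(\theta+u)(1-\sigma(\theta))
\]
span the same space as $1,\theta,\sigma,\theta\sigma$, and so are linearly independent.
Hence there is a smooth compactly supported $h$ such that their integrals against $h\phi$ are $0,1,0,0$ respectively.
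For small $\varepsilon>0$, the function $\phi\cdot(1+\varepsilon h)$ is a log-concave probability density.
Draw the $\theta_n$ from it.

The posterior under this prior is log-concave, and its mean is the default estimate.
Averaging \eqref{eq:guarantee} over the prior and using \eqref{eq:harm} gives $\pr[c>\alpha]\le e(1-\alpha)$.

On the other hand, the average of the $y_n$ tends to $1/2+\varepsilon$.
Under the default posterior predictive distribution, each $\rep_n$ independently equals $y_n$ with a fixed probability $v<1$.
So the average of the $\rep_n$ tends to $1/2+(2v-1)\varepsilon<1/2+\varepsilon$, and the \emph{p}-value tends to $0$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:necessary}}
\begin{proof}
The Gaussian logarithmic Sobolev inequality \citep{gross} states that a law $P$ with smooth positive density $h$ relative to $\Nor(\theta,I_N)$ satisfies $\E_P\log h\le\frac12\E_P\|\nabla\log h\|^2$.
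Apply it to $y\mid\vartheta$ under $Q$, for which $h=f/r(\vartheta)$.
By Tweedie's formula, $\nabla\log f=\theta_\pi-\hat\theta$.
Averaging over $\vartheta$ gives $\I(\pi)\le J/2$.

By \eqref{eq:harm}, Pinsker's inequality and \eqref{eq:guarantee},
\[
e^{-1}\pr_\pi[c>\alpha]\le Q(A\cap\{c>\alpha\})\le1-\alpha+\sqrt{\I(\pi)/2}. \qedhere
\]
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:hidden}}
\begin{proof}
Put $\varepsilon:=e^{-\omega^2/4}$.
Then $\omega\sim\sqrt{2\log N}$ and $N\varepsilon^2=1/\omega$.
The default posterior of $\theta_n$ is $\Nor(y_n/2,1/2)$, so
\[
f(y)=\prod_n\{1+\varepsilon\sin(\omega y_n/2)\}.
\]
By \eqref{eq:chain}, and because relative entropy is at most the $\chi^2$ divergence in each coordinate,
$\I(\pi)\le\KL(m\|m_0)\le N\varepsilon^2\to0$.
Proposition~\ref{prop:necessary} gives the last claim.

Next, $\Delta:=\theta_\pi-\hat\theta=\nabla\log f$ has independent coordinates
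\[
\Delta_n=\frac{\varepsilon\omega\cos(\omega y_n/2)}{2\{1+\varepsilon\sin(\omega y_n/2)\}}.
\]
Hence $J=\E\|\Delta\|^2\sim N\varepsilon^2\omega^2/8=\omega/8$.
For large $N$ we have $\Delta_n^2\le1$, so $\Var\|\Delta\|^2\le J$.

The win is $W=\|\Delta\|^2+2\Delta^\top(\theta-\theta_\pi)$.
Given $y$, the coordinates of $\theta-\theta_\pi$ are independent with mean zero.
The posterior density of $\theta_n$ is at most $2/(1-\varepsilon)$ times that of $\Nor(y_n/2,1/2)$, so its variance is at most $2$ for large $N$.
The second term of $W$ therefore has mean zero and variance at most $8J$.
Since $J\to\infty$, Chebyshev's inequality gives $W/J\to1$ in probability.
\end{proof}

\end{document}
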